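# Minimax Regret for Nash Equilibrium Individualized Treatment Regimes under Network Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Nash regime is a treatment rule from which no member of a network gains by deviating alone. Xia, Zhang and Kong (2026) introduced these regimes and bounded the regret of an estimator by a negative power of the average degree $n\rho_n$. We determine the minimax regret rate, without logarithmic factors, for every smoothness $p$, dimension $q$ and margin exponent $\nu$, whenever $n\rho_n/\log n\to\infty$. For a well-conditioned design the rate is $n^{-p/(2p+q)}$ without a margin condition, and $n^{-(1+\nu)p/\{(2+\nu)p+q\}}$ when $\nu\ge q/(p+q)$. Neither depends on the degree. For smaller positive $\nu$ there are further phases, in which learning an equilibrium is strictly harder than classification and sparsity can matter. A constant propensity score costs $\rho_n^{(1+\nu)/2}$ under a strong enough margin, in place of the earlier $\rho_n^{1/2}$. The margin condition is imposed at one equilibrium only, which need not be unique or stable.

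**Keywords:** Margin condition; Minimax regret; Nash equilibrium; Network interference; Network sparsity.

## 1 Introduction

An individualized treatment regime assigns treatment according to covariates. When units do not interfere, the best regime follows the sign of the conditional treatment effect, and learning it resembles classification (Murphy, 2003; Zhao et al., 2012). For classification with a $p$-smooth regression function of $q$ covariates, a bounded covariate density and margin exponent $\nu$, Audibert and Tsybakov (2007, Section 4) established the minimax rate $n^{-(1+\nu)p/\{(2+\nu)p+q\}}$.

Under interference, most regret analyses concern aggregate welfare (Viviano, 2025; Ananth, 2026). This includes work in which units play a game after treatments are allocated (Kitagawa and Wang, 2023; Wang, 2024). Xia, Zhang and Kong (2026) ask instead that each unit's treatment be a best response to everyone else's. Their formulation builds on the random-graph model of Li and Wager (2022) and is related to graphon games (Parise and Ozdaglar, 2023). After optimal tuning, their Theorems 3 and 4 give an excess regret of order

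$$
\Big(\frac{\log n}{n\rho_n}\Big)^{\frac{\min\{\nu,1\}p}{2(q+\min\{\nu,1\}p)}}+
\begin{cases} r_\pi & \text{for a well-conditioned design},\\ \sqrt{\rho_n} & \text{for a constant propensity score},\end{cases}
\tag{1}
$$

where $\rho_n$ is the edge density and $r_\pi$ is the rate of the propensity score estimator. To our knowledge, (1) is the best available guarantee for this problem, and no lower bound is known. The exponent in (1) stops improving at $\nu=1$, and the bound decays only logarithmically when degrees are polylogarithmic.

We make three contributions.

First, we construct an estimator that improves (1) by a power of $n$. For a well-conditioned design it attains $n^{-p/(2p+q)}+r_\pi$ at every admissible sparsity level, without a margin condition and without assuming that a Nash regime exists. A margin condition gives faster rates.

Second, we prove matching lower bounds for all $p$, $q$ and $\nu$. They show that a weak margin can be worth less than in classification, and sometimes nothing. The reason is that misassigning nearly indifferent units costs those units little but changes the incentives of their neighbors.

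Third, we cover all designs between the well-conditioned and constant-propensity cases with a single rate.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the supplementary material that follows.

## 2 Methodology

We observe $\{X_i,A_i,Y_i\}_{i=1}^n$ and an undirected graph without self-loops, with adjacency matrix $(E_{ij})$. Unit $i$ also has a latent variable $U_i$, and we write $Z_i=(X_i,U_i)$. Let $\mathcal N_i$ be its set of neighbors and $\bar A_i$ the treated fraction of $\mathcal N_i$. Empty averages are zero. We write $Pg$ for the population mean of a function $g$ of $X$ or $Z$. Fix $p>0$, $\nu\ge0$ and $M\ge2$, and put $\gamma=q/p$.

**Assumption 1 (Sampling and overlap).** The pairs $(Z_i,A_i)$ are i.i.d. The covariate $X$ has a density bounded by $M$ on $\mathcal X=[-1,1]^q$, and $\Pr(A=1\mid Z)=\pi(X)\in[1/M,1-1/M]$.

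**Assumption 2 (Network generation).** Given all $(Z_i,A_i)$, the $E_{ij}$ with $i<j$ are independent Bernoulli$\{\rho_nG(Z_i,Z_j)\}$. The function $G$ is symmetric with values in $[1/M,1]$, $\rho_n\le1$, and $n\rho_n/\log n\to\infty$.

**Assumption 3 (Outcomes).** We have $Y_i=\mu(X_i,\bar A_i)+A_i\delta(X_i,\bar A_i)+\varepsilon_i$, where

$$\delta(x,a)=\Psi(x,a)^\top\beta=b_0(x)+b_1(x)a,\qquad \Psi(x,a)=(1,x^\top,a,ax^\top)^\top,\qquad \|\beta\|_2\le M.$$

Given the graph and all $(Z_i,A_i)$, the errors are independent with mean zero and variance at most $M$.

### 2.1 Nash regimes

A regime is a measurable map $d:\mathcal X\to\{0,1\}$. A randomized regime takes values in $[0,1]$. As in Xia et al. (2026), the limiting exposure, the conditional treatment effect and the regret are

$$
\bar d(z)=\frac{\mathbb E\{G(z,Z)d(X)\}}{\mathbb E\,G(z,Z)},\qquad
\tau(x;d)=b_0(x)+b_1(x)\,\mathbb E\{\bar d(Z)\mid X=x\},
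$$

$$
\mathcal R(d)=P\{\tau(\cdot;d)^+-d\,\tau(\cdot;d)\}.
$$

A conditional law of $U$ given $X=x$ is fixed for every $x\in\mathcal X$. A regime is a *Nash regime* if its regret is zero. Since $G\ge1/M$,

$$\|\tau(\cdot;d)-\tau(\cdot;d')\|_\infty\le C\,P|d-d'|.\tag{2}$$

Throughout, $c$ and $C$ are positive constants depending only on $(p,q,\nu,M)$.

Let $\mathcal H$ be the Hölder ball of order $p$ and radius $M$ on $\mathcal X$. Its members have derivatives up to order $k=\lceil p\rceil-1$ bounded by $M$, and those of order $k$ are $(p-k)$-Hölder with constant $M$.

**Assumption 4 (Smoothness).** For every regime $d$, $\tau(\cdot;d)\in\mathcal H$.

This extends to randomized regimes, because $d=\int_0^1I\{d>u\}\,du$ and $\mathcal H$ is closed and convex.

**Assumption 5 (Margin).** If $\nu>0$, some Nash regime $d^*$ satisfies $P\{|\tau(X;d^*)|\le u\}\le Mu^\nu$ for all $u>0$. If $\nu=0$, nothing is assumed.

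**Proposition 1.** *Under Assumptions 1–4, the infimum of $\mathcal R(d)$ over regimes is zero.*

Hence the excess regret in (1) is the regret itself. Proposition 1 is a case of the classical principle of approximate purification (Aumann et al., 1983).

**Remark 1.** The regularity conditions of Xia et al. (their Assumptions 9–13) are stated in a supplement that was not available to us. Our conditions follow the description in their main text, and our proofs use only the assumptions stated here.

### 2.2 Residual matching for estimating a Nash regime

A score $f$ induces a Nash regime if $f=\tau(\cdot;I\{f>0\})$. We look for a score whose residual in this equation has a small average over every set in a finite family. The use of such test sets follows Yatracos (1985), and the search over a net of scores follows Audibert and Tsybakov (2007). The inputs are an exponent $\nu$, a resolution $t\in(0,1]$ and an estimate $\hat\beta$. All nets are minimal sup-norm nets contained in the set they cover.

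*Candidates when $\nu>0$.* Let $u_0=\min(t,t^{1/\nu})$, let $\mathcal F$ be a $u_0$-net of $\mathcal H$, and put $d_f=I\{f>0\}$. Keep the scores that pass an empirical margin test:

$$
\widehat{\mathcal F}=\Big\{f\in\mathcal F:\ \frac1n\sum_{i=1}^nI\{|f(X_i)|\le u\}\le2^{\nu+1}Mu^\nu\ \text{ for }u=u_0,2u_0,4u_0,\dots\Big\}.
$$

*Candidates when $\nu=0$.* Partition $\mathcal X$ into congruent cubes with side of order $t^{1/p}$. Let $\Pi$ be the Lebesgue $L_2$ projection onto piecewise polynomials of degree less than $p$. Choose the side so that $\|\Pi f-f\|_\infty\le t$ on $\mathcal H$. Let $\widehat{\mathcal F}=\mathcal F$ be a $t^2$-net of $\Pi\mathcal H$, and put $d_f=\min(1,f^+/t)$.

*Criterion.* Let $\mathcal H_t$ be a $t$-net of $\mathcal H$. Let $\mathcal S$ consist of the sets $\{g_1-g_2>kt\}$ with $g_1,g_2\in\mathcal H_t$ and $k=0,1,2,\dots$. Take disjoint groups of units $\mathcal I$ and $\mathcal J$, each of size $m=\lfloor n/2\rfloor$, with empirical measures $P_{\mathcal I}$ and $P_{\mathcal J}$. For $i\in\mathcal I$, let $L_i(g)$ be the average of $g(X_j)$ over $j\in\mathcal N_i\cap\mathcal J$. Define

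$$
\widehat D(f)=\max_{S\in\mathcal S}\frac{\big|m^{-1}\sum_{i\in\mathcal I}I_S(X_i)\big[\Psi\{X_i,L_i(d_f)\}^\top\hat\beta-f(X_i)\big]\big|}{P_{\mathcal I}(S)+t^\nu}.
$$

**Algorithm 1 (Residual matching).**

1. Form $\widehat{\mathcal F}$. If it is empty, return $\hat d\equiv0$.
2. Let $\hat f$ minimize $\widehat D$ over $\widehat{\mathcal F}$.
3. If $\nu>0$, return $\hat d=d_{\hat f}$.
4. If $\nu=0$, cut $\mathcal X$ into $n$ parallel slabs of equal volume, draw independent uniform variables $\xi_1,\dots,\xi_n$ on $[0,1]$, and return the regime equal to $I\{\xi_k<d_{\hat f}(x)\}$ on slab $k$.

### 2.3 Implementation details

Any estimator of $\beta$ may be used, including the doubly robust weighted least squares (WOLS) estimator of Xia et al. To make the minimax theorem self-contained, we also analyze two simple choices.

**Assumption 6 (Nuisance functions).** One of the following holds, and it is known which: (a) $\mu$ is linear in $\Psi$; (b) $\pi$ is known, $|\mu|\le M$, and $\mu(x,\cdot)$ is $M$-Lipschitz.

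Write $\Psi_i=\Psi(X_i,\bar A_i)$. Under (a), $\hat\beta$ is the difference between the least squares coefficients of $Y_i$ on $\Psi_i$ among treated and among untreated units. Under (b), it solves the estimating equation of Robins, Mark and Newey (1992),

$$\sum_i\{A_i-\pi(X_i)\}\Psi_i(Y_i-A_i\Psi_i^\top\hat\beta)=0.$$

We project $\hat\beta$ onto the ball of radius $M$, and set it to zero if a required inverse does not exist.

## 3 Theoretical results

All $O_p$ statements hold along arbitrary sequences of models satisfying the assumptions, and hence uniformly. The first theorem applies to any first-stage estimator.

**Theorem 1.** *Suppose Assumptions 1–5 hold and the resolution $t\in(0,1]$, which may depend on $n$, satisfies*

$$
nt^{2+\nu+\gamma}\ge1\quad\text{and, if }\nu>0,\quad nt^{1+\gamma/\nu}\ge1,\quad n^2\rho_nt^{1+\nu+\gamma/\nu}\ge1.\tag{3}
$$

*If $\|\hat\beta-\beta\|_2=O_p(t)$, then Algorithm 1 satisfies $\mathcal R(\hat d)=O_p(t^{1+\nu})$.*

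We measure the conditioning of the design by a sequence $\lambda_n\in[0,1]$. Let $\bar\pi$ be $\bar d$ evaluated at $d=\pi$.

**Assumption 7 (Design).** The smallest eigenvalue of $\mathbb E[\Psi\{X,\bar\pi(Z)\}\Psi\{X,\bar\pi(Z)\}^\top]$ is at least $\lambda_n/M$.

Let $\mathcal P_n$ be the class of models satisfying Assumptions 1–7. Define

$$
\zeta_n=(n\lambda_n+\rho_n^{-1})^{-1/2},\qquad t_n(0)=\max\{n^{-\frac1{2+\gamma}},\zeta_n\},
$$

and, for $\nu>0$,

$$
s_n=\max\Big\{n^{-\frac1{1+\gamma/\nu}},\ (n^2\rho_n)^{-\frac1{1+\nu+\gamma/\nu}}\Big\},\qquad
t_n(\nu)=\max\{n^{-\frac1{2+\nu+\gamma}},s_n,\zeta_n\}.
$$

**Theorem 2 (Minimax regret).** *Let*

$$r_n=\min\{t_n(0),\ t_n(\nu)^{1+\nu}\}.$$

*(i) Over $\mathcal P_n$, the estimator of Section 2.3 satisfies $\|\hat\beta-\beta\|_2=O_p(\zeta_n)$.*

*(ii) Run Algorithm 1 with exponent $0$ and resolution $t_n(0)$ if $r_n=t_n(0)$, and with exponent $\nu$ and resolution $t_n(\nu)$ otherwise. Then $\mathcal R(\hat d)=O_p(r_n)$ over $\mathcal P_n$.*

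*(iii) There is $M_0=M_0(p,q,\nu)$ such that, for $M\ge M_0$ and all large $n$,*

$$\inf_{\hat d}\ \sup_{\mathcal P_n}\ \Pr\{\mathcal R(\hat d)\ge c\,r_n\}\ge\tfrac1{16}.$$

*The infimum is over all estimators, including those that return randomized regimes and know $\mu$, $\pi$ and the law of $X$. If $\lambda_n=0$, the bound holds within the subclass where $\pi\equiv1/2$.*

The term $s_n$ has no counterpart in classification. Informally, a fraction $s$ of the population may have treatment effects as small as $s^{1/\nu}$, whose signs vary over $s^{-\gamma/\nu}$ cells. Misassigning these units shifts the treatment effects of others by an amount of order $s$, which can be decisive for a fraction $s^\nu$. The sign of a cell cannot be learned if the cell contains no sampled unit, or if its units have no edge to the affected group. These two obstacles give the two terms in $s_n$.

### 3.1 Well-conditioned design

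Taking $\lambda_n=1$ gives the design condition of Theorem 3 of Xia et al. Then $\zeta_n\le n^{-1/2}$ is negligible. Moreover, $\nu\ge q/(p+q)$ is equivalent to $\gamma/\nu\le1+\gamma$, which implies $s_n\le n^{-1/(2+\nu+\gamma)}$.

**Corollary 1.** *Let $\lambda_n=1$. Then $r_n\le n^{-p/(2p+q)}$, with equality if $\nu=0$. If $\nu\ge q/(p+q)$, then*

$$r_n=n^{-\frac{(1+\nu)p}{(2+\nu)p+q}}$$

*at every admissible sparsity level.*

Theorem 1 also preserves double robustness. Whenever the WOLS estimator has error $O_p(n^{-1/2}+r_\pi)$, the regret is $O_p(n^{-p/(2p+q)}+r_\pi)$. Since $p/(2p+q)>p/(2p+2q)$, this improves the first term of (1) by a power of $n$ for every $\nu$, even in dense networks. When $\nu\ge q/(p+q)$, the regret is $O_p(r_n+r_\pi^{1+\nu})$.

To see the remaining phases, take $p=q$ and $\rho_n=1$. Then

$$
r_n=\begin{cases}n^{-1/3},&0\le\nu\le1/3,\\ n^{-\nu},&1/3\le\nu\le\sqrt2-1,\\ n^{-(1+\nu)/(3+\nu)},&\nu\ge\sqrt2-1.\end{cases}
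$$

The classification rate is $n^{-(1+\nu)/(3+\nu)}$ throughout, so the equilibrium problem is strictly harder for $0<\nu<\sqrt2-1$. Sparsity can also matter. For $\nu=2/5$ and $\rho_n=n^{-a}$, the rate is $n^{-2/5}$ when $a\le31/35$ and $n^{-14(2-a)/39}$ when $31/35<a<1$.

### 3.2 Near-collinearity under a constant propensity score

A constant propensity score corresponds to $\lambda_n=0$, so that $\zeta_n=\sqrt{\rho_n}$. The underlying collinearity was studied for coefficient estimation by Hayes and Levin (2024) and by Xia et al. Theorem 2 gives its exact cost in regret.

**Corollary 2.** *Let $\lambda_n=0$. If $\nu=0$ or $\nu\ge q/(p+q)$, then*

$$r_n\asymp n^{-\frac{(1+\nu)p}{(2+\nu)p+q}}+\rho_n^{(1+\nu)/2}.$$

*For every $\nu$, no estimator has uniformly vanishing regret unless $\rho_n\to0$.*

For example, let $p=q$, $\nu=1$ and $\rho_n=n^{-1/3}$. Up to logarithms, (1) gives $n^{-1/6}$ for both designs. The minimax rates are $n^{-1/2}$ for a well-conditioned design and $n^{-1/3}$ for a constant propensity score.

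## 4 Discussion

We have determined the minimax rate for learning a Nash regime from one network. With a well-conditioned design it is governed by the number of units, except for weak margins, where the number of edges can also enter.

Algorithm 1 searches exponentially large nets, and its tuning uses $(p,\nu,M,\rho_n,\lambda_n)$. It shows what is statistically attainable. We do not claim that it is practical, or that the sieve procedure of Xia et al. attains these rates. Optimality refers to covariate densities that are bounded above. The upper bounds continue to hold when the density is also bounded below, but faster rates may then be possible for $\nu>0$.

## Supplementary material

We write $\rho=\rho_n$ and take $n$ large. Besides Chernoff's and Pinsker's inequalities, we use three standard results.

- *Entropy* (van der Vaart and Wellner, 1996, Theorem 2.7.1). A minimal $u$-net of $\mathcal H$ has log-cardinality at most $Cu^{-\gamma}$.
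- *Bernstein's inequality* (Boucheron et al., 2013, Theorem 2.10). Let $\xi_1,\dots,\xi_m$ be independent with $\mathbb E|\xi_i|^l\le l!\,vb^{l-2}/2$ for all integers $l\ge2$. Their average differs from its mean by more than $\sqrt{2vx/m}+bx/m$ with probability at most $2e^{-x}$.
- *The Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). If $T$ is a function of independent blocks and $T^{(j)}$ is obtained by resampling block $j$, then $\operatorname{Var}T\le\frac12\sum_j\mathbb E(T-T^{(j)})^2$.

### S1 Proofs of Theorem 1 and Proposition 1

Regret is bounded by $M$, so by passing to subsequences we may assume $t\to0$. Note that $\log|\mathcal S|\le Ct^{-\gamma}$, and that every $f\in\mathcal F$ is within $2t$ of a member of $\mathcal H_t$. Define

$$
h_f=\tau(\cdot;d_f)-f,\qquad a_S=P(S)+t^\nu,\qquad D(f)=\max_{S\in\mathcal S}|P(I_Sh_f)|/a_S.
$$

For $\nu>0$, call $f\in\mathcal F$ *regular* if $P(|f|\le u)\le C_0u^\nu$ for all $u\ge u_0$, where $C_0$ is fixed in the next proof. For $\nu=0$, call every $f\in\mathcal F$ regular.

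**Lemma 1.** *There is $f^\circ\in\mathcal F$ with $\|h_{f^\circ}\|_\infty\le Ct$. With probability tending to one, $f^\circ\in\widehat{\mathcal F}$ and every member of $\widehat{\mathcal F}$ is regular.*

*Proof.* Let $\nu=0$. The set $\Pi\mathcal H$ is compact, convex and finite-dimensional. By (2), $f\mapsto\Pi\tau(\cdot;d_f)$ maps it continuously into itself. Brouwer's theorem gives a fixed point $f^\dagger$, and $\|h_{f^\dagger}\|_\infty\le t$. Take $f^\circ\in\mathcal F$ within $t^2$ of $f^\dagger$. Then $\|d_{f^\circ}-d_{f^\dagger}\|_\infty\le t$, and (2) gives the claim.

Let $\nu>0$, and take $f^\circ\in\mathcal F$ within $u_0$ of $\tau(\cdot;d^*)$. Assumption 5 gives $P|d_{f^\circ}-d^*|\le Mu_0^\nu\le Mt$, so $\|h_{f^\circ}\|_\infty\le Ct$ by (2).

Also $P(|f^\circ|\le u)\le2^\nu Mu^\nu$ for $u\ge u_0$, and (3) implies $nu_0^\nu\ge u_0^{-\gamma}$. By Chernoff's inequality, $f^\circ$ fails the margin test with probability at most $\sum_{k\ge0}\exp(-c2^{k\nu}u_0^{-\gamma})\to0$.

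Put $C_0=2^\nu C_1$ with $C_1\ge2^{\nu+2}M$. An irregular $f$ has $P(|f|\le u)>C_1u^\nu$ at some $u=2^ku_0$. It therefore passes the test with probability at most $\exp(-C_1u_0^{-\gamma}/8)$. For $C_1$ large, a union bound over $\mathcal F$ finishes the proof. ∎

**Lemma 2.** *If $f$ is regular, then $\mathcal R(d_f)\le C\{D(f)+t\}^{1+\nu}$.*

*Proof.* Write $h=h_f$ and $\eta=D(f)+t$. Choose $g_1,g_2\in\mathcal H_t$ with $\|g_1-g_2-h\|_\infty\le3t$, and an integer $k$ with $2\eta+3t\le kt<2\eta+4t$. On $S=\{g_1-g_2>kt\}$ we have $h>2\eta$, and off $S$ we have $h\le9\eta$. Hence

$$P(I_Sh)\le\eta P(S)+\eta t^\nu\le\tfrac12P(I_Sh)+\eta t^\nu,$$

so $P(hI\{h>9\eta\})\le2\eta t^\nu$. The same argument applies to $-h$.

With $\tau=f+h$, the pointwise regret is $(1-d_f)\tau^++d_f\tau^-$. Now $d_f<1$ implies $f\le t$, and $d_f>0$ implies $f>0$. So the pointwise regret is at most $|h|+t$, and it vanishes unless $|f|\le|h|+t$. Splitting according to whether $|h|>9\eta$ gives

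$$\mathcal R(d_f)\le2P(|h|I\{|h|>9\eta\})+10\eta\,P(|f|\le10\eta)\le C\eta^{1+\nu}.\qquad∎$$

**Lemma 3.** *With probability tending to one, for all $S\in\mathcal S$ and all regular $f$, we have $|P_{\mathcal I}(S)-P(S)|\le Cta_S$ and*

$$
\Big|\frac1m\sum_{i\in\mathcal I}I_S(X_i)\big[\delta\{X_i,L_i(d_f)\}-f(X_i)\big]-P(I_Sh_f)\Big|\le Cta_S.
$$

*Proof.* **Step 1: terms not involving the graph.** Apply Bernstein's inequality to $I_S$ and $I_S(b_0-g)$, with a union bound over $S\in\mathcal S$ and $g\in\mathcal H_t$. By (3), all deviations are at most

$$C\{\sqrt{P(S)t^{-\gamma}/n}+t^{-\gamma}/n\}\le Cta_S.$$

Replacing $g$ by an $f$ within $2t$ of it costs at most $2t\{P_{\mathcal I}(S)+P(S)\}$. It remains to prove that, uniformly over $S$ and over $d=d_f$ with $f$ regular,

$$
\Big|\frac1m\sum_{i\in\mathcal I}I_S(X_i)b_1(X_i)L_i(d)-P(I_Sb_1\bar d)\Big|\le Cta_S.\tag{4}
$$

**Step 2: a chain.** Let $\theta_k=2^{-k}$ for $0\le k\le K$, where $K$ is the largest index with $\theta_K\ge t$. For $k<K$, let $f_k$ be a nearest point to $f$ in a $\theta_k^{1/\nu}$-net of $\mathcal H$ if $\nu>0$, or in a $t\theta_k$-net of $\Pi\mathcal H$ if $\nu=0$. Put $f_K=f$. Then $P|d_f-d_{f_k}|\le C\theta_k$. For $\nu>0$ this follows from regularity, since $\theta_k^{1/\nu}\ge u_0$.

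Thus $d_f=\sum_{k=0}^Kg_k$, where $g_0=d_{f_0}$ and $g_k=d_{f_k}-d_{f_{k-1}}$. As $f$ ranges over regular scores, $g_k$ ranges over a nonrandom set $\mathcal G_k$ whose members satisfy $|g|\le1$ and $P|g|\le C\theta_k$. Moreover,

$$\log|\mathcal G_k|+\log|\mathcal S|\le CH_k,\qquad H_k=t^{-\gamma}\theta_k^{-1/2}+\theta_k^{-\gamma/\nu},$$

with the last term omitted if $\nu=0$. For $\nu>0$ this is the entropy bound. For $\nu=0$, the set $\Pi\mathcal H$ is covered by $\exp(Ct^{-\gamma})$ balls of radius $Ct$ in a space of dimension at most $Ct^{-\gamma}$. A volume argument then bounds its entropy at radius $t\theta$ by $Ct^{-\gamma}\{1+\log(1/\theta)\}$. In both cases $\sum_ke^{-H_k}\le C\exp(-t^{-\gamma})$.

Put

$$w_k=H_k\Big(\frac{\theta_k}{nt^\nu}+\frac1n+\frac1{n^2\rho t^\nu}\Big).$$

We claim that

$$\theta_kw_k\le3t^2\{\theta_k^{1/2}+(t/\theta_k)^\gamma\}.\tag{5}$$

Each of the three terms in the definition of $w_k$ is at most $1/(nt^\nu)\le t^{2+\gamma}$. This handles the first part of $H_k$.

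For the second part, let $r=\gamma/\nu$, $r'=\max(r,1+\gamma)$ and $r''=\max(r,2+\gamma)$. By (3), both $1/n$ and $1/(n^2\rho t^\nu)$ are at most $t^{1+r'}$. Also $1/(nt^\nu)\le t^{r''}$, because $r>2+\gamma$ forces $\nu<1$ and then $nt^\nu\ge nt\ge t^{-r}$. The contribution to $\theta_kw_k$ is therefore at most

$$\theta_k^{2-r''}t^{r''}+2\theta_k^{1-r'}t^{1+r'}\le3t^2(t/\theta_k)^\gamma.$$

This proves (5). Summing geometric series gives

$$w_k\le6t^2/\theta_k\le6\theta_k,\qquad\sum_{k=0}^K(\sqrt{\theta_kw_k}+w_k)\le Ct.\tag{6}$$

**Step 3: the units in $\mathcal J$.** Since $H_k/n\le w_k$, Bernstein's inequality and (6) show that, with probability tending to one,

$$P_{\mathcal J}|g|\le C\theta_k\quad\text{for all }k\text{ and }g\in\mathcal G_k.\tag{7}$$

Let $\bar d_{\mathcal J}(z)=P_{\mathcal J}\{G(z,\cdot)d\}/P_{\mathcal J}G(z,\cdot)$. Fix $z$, and apply Bernstein's inequality to $G(z,\cdot)$ and to every $G(z,\cdot)g$ with $g\in\mathcal G_k$. Summing along the chain gives $\sup_d|\bar d_{\mathcal J}(z)-\bar d(z)|\le Ct$, except with probability $C\exp(-t^{-\gamma})$.

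By Fubini's theorem and Markov's inequality, with probability tending to one the set of $z$ where this bound fails has $P$-measure at most $t^{1+\nu}$. On that event,

$$P(I_S|\bar d_{\mathcal J}-\bar d|)\le Cta_S\quad\text{for all }S\text{ and }d.\tag{8}$$

**Step 4: the units in $\mathcal I$.** Condition on $(Z_j)_{j\in\mathcal J}$ satisfying (7) and (8). The rows $(Z_i,(E_{ij})_{j\in\mathcal J})$, $i\in\mathcal I$, are then i.i.d. Let $N_i=|\mathcal N_i\cap\mathcal J|$ and $T_i=I\{N_i\ge m\rho/(2M)\}$. Given $Z_i$, Chernoff's inequality gives $\Pr(T_i=0)\le n^{-2}$. We may therefore replace $L_i$ by $T_iL_i$ in (4).

For $g\in\mathcal G_k$, put $B=\sum_{j\in\mathcal J}E_{ij}|g(X_j)|$. Given $Z_i$, this is a sum of independent $[0,1]$-valued variables, with mean at most $\bar\mu=Cn\rho\theta_k$ by (7). Expand $B^l$ and group the terms by which indices coincide. There are at most $l!$ patterns, and a pattern with $a$ distinct indices contributes at most $\bar\mu^a$. Hence $\mathbb E(B^l\mid Z_i)\le l!\,\bar\mu(1+\bar\mu)^{l-1}$.

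Since $|T_iL_i(g)|\le CB/(n\rho)$, it follows that

$$\mathbb E|I_S(X_i)b_1(X_i)T_iL_i(g)|^l\le l!\,C^lP(S)\,\theta_k\{\theta_k+1/(n\rho)\}^{l-1}.$$

Now $\{\theta_k+1/(n\rho)\}H_k/n\le t^\nu w_k$. By Bernstein's inequality and a union bound, with probability tending to one the centered averages of these variables are at most

$$C\{\sqrt{P(S)t^\nu\theta_kw_k}+t^\nu w_k\}\le Ca_S(\sqrt{\theta_kw_k}+w_k)$$

for all $S$, $k$ and $g\in\mathcal G_k$. By (6), their sum along any chain is at most $Cta_S$.

**Step 5: the conditional mean.** Condition also on $Z_i$. Let $p_j=\rho G(Z_i,Z_j)$ and $c_j=\mathbb E(1+N_i-E_{ij})^{-1}$, so that $\mathbb EL_i(d)=\sum_jp_jc_jd(X_j)$. For $j\ne j'$, put $N'=N_i-E_{ij}-E_{ij'}$. By Chernoff's inequality,

$$|c_j-c_{j'}|=|p_j-p_{j'}|\ \mathbb E\frac1{(1+N')(2+N')}\le\frac{C\rho}{(n\rho)^2}.$$

For a fixed $j_0$ we obtain $\mathbb EL_i(d)=c_{j_0}\sum_jp_jd(X_j)+O(1/n)$. Taking $d\equiv1$ shows that $c_{j_0}\sum_jp_j=1+O(1/n)$. Therefore $\mathbb E\{T_iL_i(d)\}=\bar d_{\mathcal J}(Z_i)+O(1/n)$, uniformly in $d$. Since $1/n\le t$, this combines with Step 4 and (8) to give (4). ∎

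*Proof of Theorem 1.* Work on the events of Lemmas 1 and 3, and let $\Delta=t+\|\hat\beta-\beta\|_2$. The denominators in $D$ and $\widehat D$ agree within a factor of two. For $f\in\widehat{\mathcal F}$, the numerators differ by at most $C\Delta a_S$. Thus

$$D(\hat f)\le C\{\widehat D(\hat f)+\Delta\}\le C\{\widehat D(f^\circ)+\Delta\}\le C\{D(f^\circ)+\Delta\}\le C\Delta.$$

Lemma 2 gives $\mathcal R(d_{\hat f})\le C\Delta^{1+\nu}$, which settles the case $\nu>0$.

For $\nu=0$, condition on the data and write $d=d_{\hat f}$. Each slab has probability at most $C/n$. For every $z$, the limiting exposure under $\hat d$ therefore has mean $\bar d(z)$ and variance at most $C/n$. Pointwise regret is 1-Lipschitz in $\tau$, and $\mathbb E\hat d(x)=d(x)$. Hence

$$\mathbb E\,\mathcal R(\hat d)\le\mathcal R(d)+Cn^{-1/2}.\tag{9}$$

Since $n^{-1/2}\le t$, Markov's inequality completes the proof. ∎

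*Proof of Proposition 1.* For $\nu=0$, Lemmas 1 and 2 use neither the data nor (3). They give $\mathcal R(d_{f^\circ})\le Ct$ for every $t$. Rounding $d_{f^\circ}$ as in (9) yields a regime with regret at most $Ct+Cn^{-1/2}$, where $t$ and $n$ are arbitrary. ∎

### S2 Proof of Theorem 2(i) and (ii)

We first record a fact about any random variable $T\in[0,1]$:

$$\operatorname{Var}(T\mid X)\ge\eta\ \text{ a.s.}\quad\Longrightarrow\quad\lambda_{\min}\big[\mathbb E\Psi(X,T)\Psi(X,T)^\top\big]\ge c\eta.\tag{10}$$

Let $\tilde X=(1,X^\top)^\top$. Thin slabs have small probability under a bounded density, so $\mathbb E\tilde X\tilde X^\top\succeq cI$. For a unit vector $(v_1,v_2)$, the quantity $\mathbb E(v_1^\top\tilde X+Tv_2^\top\tilde X)^2$ is at least $c\eta\|v_2\|^2$. It is also at least $c\|v_1\|^2-C\|v_2\|^2$. Together these bounds give (10).

Given $Z_i$, the pairs $(E_{ij},A_j)$ with $j\ne i$ are i.i.d. Consequently $|\mathcal N_i|\in[cn\rho,2n\rho]$ except with conditional probability $n^{-6}$, and

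$$k\bar A_i\mid(Z_i,|\mathcal N_i|=k)\ \sim\ \text{Binomial}\{k,\bar\pi(Z_i)\}.\tag{11}$$

Let $\Sigma=n\mathbb E\Psi_1\Psi_1^\top$. Jensen's inequality, (11) and Assumption 7 give $\Sigma\succeq cn\lambda_nI$. Also $\operatorname{Var}(\bar A_1\mid X_1)\ge c/(n\rho)$, so (10) gives $\Sigma\succeq c\rho^{-1}I$. Hence $\Sigma\succeq c\zeta_n^{-2}I$. Since $\hat\beta$ is bounded, we may assume $\zeta_n\to0$.

**The Gram matrices.** The estimators invert $\Gamma=\sum_iw_i\Psi_i\Psi_i^\top$, where $w_i$ is $A_i$, $1-A_i$ or $A_i\{1-\pi(X_i)\}$. Given $Z_i$, the treatment $A_i$ is independent of $\bar A_i$. Thus $\mathbb E\Gamma\succeq c\Sigma$.

Write $E_{ij}=I\{\xi_{ij}\le\rho G(Z_i,Z_j)\}$ with independent uniform $\xi_{ij}$, and let block $j$ be $(Z_j,A_j,(\xi_{ij})_{i<j})$. Resampling this block changes only edges incident to $j$. Use primes for resampled quantities. Fix a unit vector $v$ and put $\ell_i=v^\top\Psi_i$.

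Outside an event of probability $2n^{-5}$, all degrees before and after resampling lie in $[cn\rho,2n\rho]$. Then $|\ell_i-\ell_i'|\le C(E_{ij}+E_{ij}')/(n\rho)$ for $i\ne j$, and so

$$|v^\top(\Gamma-\Gamma')v|\le C\Big\{|\ell_j|+|\ell_j'|+\frac1{n\rho}\sum_i(E_{ij}|\ell_i|+E_{ij}'|\ell_i'|)+\frac1{n\rho}\Big\}.$$

Square this bound, apply Cauchy–Schwarz to the sums over neighbors, and sum over $j$. The Efron–Stein inequality gives

$$\operatorname{Var}(v^\top\Gamma v)\le C\{n\mathbb E\ell_1^2+n(n\rho)^{-2}+n^{-1}\}\le Cv^\top\Sigma v.$$

By homogeneity, $\operatorname{Var}(v^\top\Gamma v)\le C\|v\|^2v^\top\Sigma v$ for all $v$. Taking $v=\Sigma^{-1/2}u$ and polarizing gives $\Sigma^{-1/2}(\Gamma-\mathbb E\Gamma)\Sigma^{-1/2}=O_p(\zeta_n)$. Hence $\Gamma\succeq c\Sigma$ with probability tending to one.

**The scores.** Each coefficient error has the form $\Gamma^{-1}\Xi$. We show that $\mathbb E(v^\top\Xi)^2\le Cv^\top\Sigma v$ for unit $v$. For the part of $\Xi$ that is linear in the errors, this follows from Assumption 3.

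Under Assumption 6(b) there is also the term $\sum_i\{A_i-\pi(X_i)\}h_i$, with $h_i=\ell_i\mu(X_i,\bar A_i)$. The diagonal terms of its second moment sum to at most $Cv^\top\Sigma v$.

For the cross terms, condition on the graph and all $Z_i$. The treatments remain independent, $h_i$ does not involve $A_i$, and changing $A_j$ changes $h_i$ by at most $CE_{ij}/|\mathcal N_i|$. Given the other treatments as well, the $(i,j)$ term factors as

$$\mathbb E[\{A_i-\pi(X_i)\}h_j]\cdot\mathbb E[\{A_j-\pi(X_j)\}h_i].$$

This vanishes unless $E_{ij}=1$, and then it is at most $C/(|\mathcal N_i||\mathcal N_j|)$. The cross terms therefore sum to at most $C\sum_{i:\mathcal N_i\ne\emptyset}|\mathcal N_i|^{-1}$, whose mean is at most $C/\rho\le Cv^\top\Sigma v$.

It follows that, on the event $\Gamma\succeq c\Sigma$,

$$\|\Gamma^{-1}\Xi\|\le\|\Gamma^{-1/2}\|(\Xi^\top\Gamma^{-1}\Xi)^{1/2}\le C\zeta_n(\Xi^\top\Sigma^{-1}\Xi)^{1/2}=O_p(\zeta_n).$$

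This proves (i). Part (ii) follows from Theorem 1, which applies with exponent $0$ as well as with exponent $\nu$. ∎

### S3 Proof of Theorem 2(iii)

In this section constants depend only on $(p,q,\nu)$, and $x_1$ is the first coordinate of $x$. We use Assouad's method with hypercubes of smooth bumps, as in Audibert and Tsybakov (2007). The use of empty cells is familiar from lower bounds for large classes of sets (Dudley, 1999).

#### S3.1 Realizing a linear game on an undirected network

For $l=0,\dots,5$, let $B_l=\{x\in\mathcal X:2l+1\le14x_1\le2l+2\}$. Let $Q$ be a probability measure on $\bigcup_lB_l$ with bounded density and masses $m_l=Q(B_l)$, where $m_0\ge3/8$. Write $\langle g\rangle_l$ for the $Q$-average of $g$ over $B_l$. A game is specified by the following ingredients:

- odd functions $\psi_0,\dots,\psi_5$ with $|\psi_l|\le1$, where $\psi_l$ vanishes off $B_l\cup(-B_l)$ and equals 1 on $B_l$ for $l\ne1$;
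- odd functions $f_0,\phi_1,\dots,\phi_5$ with bounded Hölder norms of order $p$, where $f_0=x_1$ and $\phi_l=0$ on $B_0$;
- a number $\vartheta\in[-1/2,1/2]$.

For $e:\{x_1>0\}\to[-1,1]$, define the payoff and the loss

$$
F(x;e)=\vartheta x_1+f_0(x)+\sum_{l=1}^5\phi_l(x)Q(\psi_le),\qquad
\mathcal L(e)=Q\{|F(\cdot;e)|-eF(\cdot;e)\}.\tag{12}
$$

We attach a network model to the game. Put $\phi_0=(f_0-x_1)/m_0$. Fix a constant $K\ge1$ that bounds every $2\|\phi_l\|_\infty$, and put $\kappa=1/(32K)$.

Let $X$ be a draw from $Q$ multiplied by a random sign, and let $U=(V,W)$. Here $W\in\{-K,K\}$ has conditional mean $\phi_0(X)$, and $V$ is uniform on $\{1,2\}$ and independent of $(X,W)$. Set $\alpha(1)=4$ and $\alpha(2)=-2$, so that $\mathbb E\alpha(V)=1$ and $\mathbb EV\alpha(V)=0$. For $z=(x,v,w)$, define

$$
J(z,x')=\alpha(v)\Big\{w\psi_0(x')+\sum_{l=1}^5\phi_l(x)\psi_l(x')\Big\},\qquad
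G(z,z')=\frac{vv'}8\{1-2\kappa J(z,x')-2\kappa J(z',x)\}.
$$

Then $G$ is symmetric with values in $[1/16,3/4]$. Finally, take $\mu=0$, standard normal errors, $b=1/(1+\vartheta)$, and

$$\pi=\tfrac12+\tfrac14\sqrt{\lambda_n}\,\psi_0,\qquad\delta(x,a)=\kappa x_1+b(\tfrac12-a).$$

**Lemma 4.** *For $M$ large, this model satisfies Assumptions 1–4, 7 and both parts of Assumption 6. Moreover:*

*(a) For any randomized regime $d$, the function $e(x)=d(x)-d(-x)$ satisfies $\mathcal R(d)\ge c\,\mathcal L(e)$.*

*(b) Suppose $e^*=\operatorname{sign}F(\cdot;e^*)\in\{-1,1\}$ $Q$-almost everywhere, and $Q\{|F(\cdot;e^*)|\le u\}\le Cu^\nu$ for all $u>0$. Then Assumption 5 holds for $M$ large.*

*Proof.* Since $\mathbb EV\alpha(V)=0$, the last term of $G$ contributes nothing to $\mathbb E\{G(z,Z)d(X)\}$. Oddness gives $P\psi_l=0$ and $P(\psi_ld)=Q(\psi_le)/2$. Hence

$$\bar d(z)=Pd-\kappa\,Q\{J(z,\cdot)e\}.$$

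Put $\chi=1/2-Pd$ and $y_0=\langle1-e\rangle_0/2$. Averaging over $U$ gives

$$\tau(x;d)=b\{\chi+\kappa\tilde F(x)\},\qquad\tilde F=F(\cdot;e)-2y_0(f_0-x_1).\tag{13}$$

This verifies Assumption 4. Next, $\bar\pi(z)=1/2-\kappa m_0\sqrt{\lambda_n}\,\alpha(v)w/2$ has conditional variance at least $c\lambda_n$ given $X$. So (10) gives Assumption 7. The other assumptions are immediate.

The function $\tilde F$ is odd, and $|\chi+a|+|\chi-a|\ge2|a|$ for all $a$. Therefore

$$P\tau^+/b\ge\chi/2+\kappa Q|\tilde F|/2,\qquad P(d\tau)/b=\chi(\tfrac12-\chi)+\kappa Q(e\tilde F)/2.$$

Subtracting gives $\mathcal R(d)\ge b\{\chi^2+\kappa Q(|\tilde F|-e\tilde F)/2\}$. On $B_0$ we have $\tilde F=(1+\vartheta)x_1\ge1/28$, so $y_0\le C\mathcal R(d)$. Since $\|F-\tilde F\|_\infty\le Cy_0$, part (a) follows.

For (b), set $d^*(\pm x)=\{1\pm e^*(x)\}/2$ for $x_1>0$. Then $\chi=y_0=0$, and (13) gives $\tau(\cdot;d^*)=b\kappa F(\cdot;e^*)$. So $d^*$ is a Nash regime with the required margin. ∎

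#### S3.2 Two families of games

To give $B_l$ *cells of height $a$*, for small $a$, place in it a number of order $a^{-\gamma}$ of disjoint cubes with side $a^{1/p}$. The cells are the concentric cubes with half that side, and $Q$ restricted to $B_l$ is uniform on their union. This union has volume at least $c$, so the density is bounded. For any choice of signs, a sum of rescaled smooth bumps equals $\pm a$ on the cells and has bounded Hölder norm. On a slab without cells, $Q$ is uniform.

Below we specify $F$ on the support of $Q$, slab by slab. Smooth cutoffs in $x_1$ and odd reflection then put it in the form (12).

Signs $\omega$ are hidden on $B_4$ in one of two ways.

- *Network version.* The slab $B_4$ has cells of height $t$ with signs $\omega(x)$. Put $h(x)=\omega(x)$ and $\vartheta=0$.
- *Outcome version.* The slab $B_4$ is a single cell with sign $\omega$. Put $h(x)=\omega x_1$ and $\vartheta=\omega t$.

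In both versions $1/14\le\omega h\le1$. Let $y_4=\langle1-\omega e\rangle_4/2$, and let $c_0\le1/8$ be a small constant.

**Family I.** Take $t=c_0\max\{n^{-1/(2+\nu+\gamma)},\zeta_n\}$. Use the network version if the first term attains the maximum, and the outcome version otherwise. Put $m_4=t^\nu/8$, $m_0=1-m_4$, and $F=th$ on $B_4$.

Lemma 4(b) applies with $e^*=1$ on $B_0$ and $e^*=\omega$ on $B_4$. Also $\mathcal L(e)\ge m_4ty_4/7$, so

$$y_4\ge1/8\quad\Longrightarrow\quad\mathcal L(e)\ge ct^{1+\nu}.\tag{14}$$

**Family II** (for $0<\nu<1$). Take $s=c_0s_n$ and $t=c_0\min\{s^{1+\nu},t_n(0)\}$. Use the network version if $t_n(0)=n^{-1/(2+\gamma)}$, and the outcome version otherwise. Give $B_1$ cells of height $s^{1/\nu}$ with signs $\sigma(x)$, and let $\psi_1=\sigma$ on these cells. Put

$$y_1=\langle1-\sigma e\rangle_1/2,\qquad y_2=\langle1-e\rangle_2/2,\qquad y_3=\langle1-e\rangle_3/2,\qquad y=s^\nu y_2+y_3.$$

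Let $\eta=0$ in the network version and $\eta=tx_1(\omega-\langle e\rangle_5)$ in the outcome version. The game is given by the table, with the remaining mass on $B_0$.

| Slab | Mass | $F(x;e)$ |
|---|---|---|
| $B_1$ | $s/8$ | $s^{1/\nu}\sigma(x)+\eta$ |
| $B_2$ | $s^\nu/8$ | $s(1-16y_1)+\eta$ |
| $B_3$ | $1/8$ | $14x_1-7-4y+\eta$ |
| $B_4$ | $1/8$ | $1-y_3+th(x)$ |
| $B_5$ | $1/8$ | $\langle e\rangle_5+\vartheta x_1$ |

The coefficient functions $\phi_l$ are bounded because $sy_1=s/2-4Q(\psi_1e)$ and $s^\nu y_2=s^\nu/2-4Q(\psi_2e)$. On the support of $Q$, $\phi_1$ vanishes outside $B_2$. In the outcome version, $\omega$ enters (12) only through $\vartheta$.

Let $e^*=\sigma$ on $B_1$, let $e^*=\omega$ on $B_5$ in the outcome version, and let $e^*=1$ elsewhere. Then $\eta=y_1=y_2=y_3=0$, and $e^*$ is the sign of $F(\cdot;e^*)$. The variable $14x_1-7$ is uniform on $[0,1]$ over $B_3$. Thus for $u<1/28$,

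$$Q\{|F(\cdot;e^*)|\le u\}\le sI\{u\ge s^{1/\nu}\}+s^\nu I\{u\ge s\}+u\le3u^\nu.$$

So Lemma 4(b) applies.

We next show that errors on $B_1$ either cause a loss directly or propagate through $B_2$ and $B_3$ and remove the margin on $B_4$. Precisely,

$$y_1\ge1/8\ \text{ and }\ y_4\ge1/8\quad\Longrightarrow\quad\mathcal L(e)\ge ct.\tag{15}$$

We use $|\eta|\le2t\le s/4$ and $t\le s^{1+\nu}$. Wherever $F<0$, the loss integrand is $|F|(1+e)$. There are four cases.

1. Suppose $y_2\le1/2$. Since $y_1\ge1/8$, we have $F\le-s/2$ on $B_2$. Hence $\mathcal L(e)\ge s^{1+\nu}/16$.
2. Suppose $y_2>1/2$ and $y\le1/3$. Then $y\ge s^\nu/2\ge s/2$, so $|\eta|\le y/2$. On $B'=B_3\cap\{14x_1-7\le3y\}$ we have $F\le-y/2$. Also $\langle(1+e)I_{B'}\rangle_3\ge2(3y-y_3)\ge4y$. Hence $\mathcal L(e)\ge y^2/4\ge s^{2\nu}/16\ge s^{1+\nu}/16$.
3. Suppose $y_2>1/2$, $y>1/3$ and $1-y_3\ge t/28$. Again $|\eta|\le y/2$, so $F\le1-7y/2\le-1/6$ on $B_3$. Hence $\mathcal L(e)\ge(1-y_3)/24\ge ct$.
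4. In the remaining case $1-y_3<t/28$, so $\omega F\ge t/28$ on $B_4$. Hence $\mathcal L(e)\ge ty_4/112\ge ct$.

This proves (15).

#### S3.3 The signs cannot be learned

Within each family, $\mu$, $\pi$ and the law of $X$ are fixed. We bound the effect of flipping one sign on the law of the data, with the latent variables also revealed.

*A sign $\omega$ in the network version.* Only the law of $W$ on one cell and its reflection changes, and its mean moves by $O(t)$. The Kullback–Leibler divergence is at most $Cnm_4t^{2+\gamma}$.

*The sign $\omega$ in the outcome version.* Only the mean of each $Y_i$ changes, by at most $Ct|\bar A_i-1/2|$. By (11) and the formula for $\bar\pi$, the divergence is at most $Cnt^2\{\lambda_n+1/(n\rho)\}=Ct^2/\zeta_n^2$.

*A sign $\sigma$.* The cell and its reflection have probability $a\le Cs^{1+\gamma/\nu}$. The two laws coincide on the event that no unit falls there, so the total variation distance is at most $na$.

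For a second bound, note that the mean of $W$ changes by $O(s^{1/\nu})$ on that set. An edge probability changes only if one endpoint lies there and the other lies in $B_2\cup(-B_2)$. Each such pair contributes divergence at most $C\rho$. By the chain rule, the divergence is at most

$$Cnas^{2/\nu}+Cn^2\rho as^\nu\le Cn^2\rho s^{1+\nu+\gamma/\nu}.$$

By the definition of $s_n$, at least one of these two bounds is at most $Cc_0$.

By Pinsker's inequality, we can therefore fix $c_0$ so that every single flip moves the law by at most $1/16$ in total variation.

Give all signs independent uniform priors, and let $e(x)=\hat d(x)-\hat d(-x)$ for an arbitrary estimator $\hat d$. Let $\bar e_j$ be the average of $e$ over cell $j$.

In Family I, $y_4$ is the average of $(1-\omega_k\bar e_k)/2$ over the cells of $B_4$. Comparing the two values of each $\omega_k$ gives $\mathbb Ey_4\ge15/32$. Hence $\Pr(y_4\ge1/8)\ge1/16$.

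In Family II, $y_1y_4$ is the average of $(1-\sigma_j\bar e_j)(1-\omega_k\bar e_k)/4$ over pairs of cells. Fix all other signs. The four quantities indexed by $(\sigma_j,\omega_k)$ lie in $[0,1]$ and sum to one. The four corresponding laws are within total variation $0$, $1/16$, $1/16$ and $2/16$ of a fixed one among them. Hence

$$\mathbb E(y_1y_4)\ge\tfrac14\big(1-\tfrac4{16}\big)=\tfrac3{16}.$$

So $y_1y_4\ge1/8$ with probability at least $1/16$, and on this event both $y_1$ and $y_4$ are at least $1/8$.

It remains to choose the family. If $\nu\ge1$, then $s_n\le n^{-1/(2+\nu+\gamma)}$. So unless $0<\nu<1$ and $t_n(\nu)=s_n$, Family I has $t=c_0t_n(\nu)$. Then (14) and Lemma 4(a) give $\mathcal R(\hat d)\ge c\,t_n(\nu)^{1+\nu}\ge cr_n$ with probability at least $1/16$.

In the remaining case, Family II has $t\ge c\min\{s_n^{1+\nu},t_n(0)\}=cr_n$, and (15) and Lemma 4(a) give the same conclusion. A supremum over models is at least the average over the prior, which proves (iii). ∎
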